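# Single-run complexity of the accelerated coordinate descent method on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's accelerated coordinate descent method minimizes a convex function of $n$ variables with expected residual $O(n^2R^2/k^2)$, where $R$ is the initial distance to a solution. By Markov's inequality, a run of $O(nR/\sqrt{\epsilon\delta})$ iterations has accuracy $\epsilon$ with probability $1-\delta$. We prove that this bound is exact up to an absolute constant for the version of the method with zero convexity parameter. We assume that $\delta$ is below an absolute constant, and that $n$ and $R/\sqrt\epsilon$ exceed a constant multiple of $\ln\frac1\delta$. The lower bound also holds for the best iterate and for averaging with nondecreasing weights. In addition, for every $n\ge3$, the worst-case failure probability of the last iterate remains polynomial in $k$ when the steps are shortened by arbitrary fixed factors.

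**Keywords:** Convex optimization, coordinate descent, fast gradient schemes, lower bounds, confidence level, heavy tails.

## 1 Introduction

**Motivation.** Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is convex and differentiable, has a minimizer $x^*$ with value $f^*$, and satisfies

$$|\nabla_i f(x+he_i)-\nabla_i f(x)|\le |h|,\qquad x\in R^n,\ h\in R,\ i=1,\dots,n. \tag{1.2}$$

Arbitrary coordinate Lipschitz constants are reduced to (1.2) by scaling the variables. A randomized method is usually applied to a large problem only once. So we want to know how many iterations guarantee accuracy $\epsilon$ with probability $1-\delta$. The following is known.

1. *Plain method.* Nesterov [10, Section 3] proved that, for the random coordinate descent method (RCDM) applied to a regularized objective, the dependence on $\delta$ is logarithmic. Richtárik and Takáč [12] showed that regularization is unnecessary: $O(\frac{nR^2}{\epsilon}\ln\frac1\delta)$ iterations suffice if $R$ bounds the radius of the initial level set. See also [9].

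2. *Accelerated method.* For the accelerated method ACDM, Theorem 6 in [10] bounds the expected residual. The later variants [2, 7, 9, 11] have guarantees of the same type, and the lower bound of Lee and Sidford [7] also concerns the expectation. With $R=\|x_0-x^*\|$, Markov's inequality gives the single-run bound

$$k=O\left(\frac{nR}{\sqrt{\epsilon\delta}}\right). \tag{1.3}$$

A logarithmic dependence on $\delta$ can be recovered by changing the procedure. One can regularize, which requires knowing $\epsilon$ and $R$. One can also select the best of several runs, which requires function values.

By analogy with RCDM, one may expect that these changes are only a convenience of the analysis. We show that some change is necessary.

- The bound (1.3) is exact up to an absolute constant if $\delta\le c$ and $\min\{n,R/\sqrt\epsilon\}\ge C\ln\frac1\delta$. With probability at least $\delta$, *all* iterates up to a constant fraction of (1.3) have residual above $\epsilon$ (Theorem 1).
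- If $\delta\le c$ and $\min\{n,k/n\}\ge C\ln\frac1\delta$, Markov's bound for the last iterate is exact up to a constant even when $R$ bounds the whole initial level set (Theorem 2). Hence, at high confidence, ACDM can have a worse guarantee than RCDM.
- For $n\ge3$, overestimating the Lipschitz constants or damping the long step by fixed factors still leaves a polynomial tail for the last iterate (Theorem 3).

To our knowledge, no polynomial lower bound in $1/\delta$ was known for this method.

The reason is as follows. Suppose that one coordinate runs into a quadratic wall and waits about $nZ$ iterations for its next update. This update multiplies its momentum approximately by $1-Z$. The variable $Z$ is approximately standard exponential, and

$$E(1-Z)^2=1. \tag{1.4}$$

Thus the squared momentum plays a fair game, and it grows by a factor $1/\delta$ with probability of order $\delta$. We construct a convex function that starts this game and then transfers the gain to a slowly converging coordinate. Both operations lose only constant factors.

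Power laws generated by random products are classical [5]. They were found in stationary distributions of stochastic gradient methods in [3, 4]. Instability of momentum under sampling of a finite sum was studied in [1]. A polynomial dependence on $\delta$ for the stochastic gradient method was proved in [13], using specially chosen noise of bounded variance. In our setting the partial derivatives are exact, and only the choice of coordinates is random.

**Contents.** In Section 2 we describe the method and two representations of its trajectory. In Section 3 we construct the hard function. Section 4 contains the exact lower bounds. In Section 5 we consider shorter steps.

**Notation.** The norm is Euclidean, and $s_+=\max\{s,0\}$. Except in Section 5, $c$ and $C$ are positive absolute constants, which may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. For $\mu>0$ we use the convex function

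$$h_\mu(s)=\int_0^s\min\{r,\mu\}\,dr\ \ge\ \tfrac12\min\{s^2,\mu|s|\},\qquad s\in R. \tag{1.5}$$

We need the following consequence of (1.4). Its proof is the standard change of measure of Cramér.

**Lemma 1** *Let $Z_1,Z_2,\dots$ be independent standard exponential variables, and let $\Pi_m=\prod_{j=1}^m|1-Z_j|$. For $\Lambda\ge3$, put $M=\inf\{m:\Pi_m>\Lambda\}$. Let $\mathcal E$ be the event that $M<\infty$ and*

$$\Pi_M\le C_1\Lambda,\qquad \sum_{m=0}^M\frac1{\Pi_m}\le C_1,\qquad \sum_{m=1}^M(1+Z_m)^2\Big(1+\frac1{|1-Z_m|}\Big)\le C_1\ln\Lambda. \tag{1.6}$$

*For a suitable absolute constant $C_1$ we have $\mathbf{Prob}(\mathcal E)\ge 1/(2C_1^2\Lambda^2)$.*

**Proof:**
By (1.4), $(1-z)^2e^{-z}$ is a probability density on $z\ge0$. Let $Q$ be the law under which the $Z_j$ are independent with this density. Put $X=\ln|1-Z_1|$ and $Y=(1-Z_1)^2$. Then $E_QX^2<\infty$, and $E_QX=\frac12E[Y\ln Y]>0$ by the strict Jensen inequality. Hence $E_QM<\infty$.

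Lorden's inequality [8] states that a random walk with independent increments distributed as $X$ exceeds any level $b\ge0$, at its first passage, by at most $E X_+^2/EX$ on average. Therefore $E_Q\ln(\Pi_M/\Lambda)\le C$. By Wald's identity, $E_QM\le C\ln\Lambda$.

Each term of the last sum in (1.6) has finite $Q$-expectation. By Wald's identity again, this sum has expectation at most $C\ln\Lambda$. Also,

$$E_Q\Pi_m^{-1}=(E|1-Z_1|)^m=(2/e)^m.$$

Thus Markov's inequality gives $Q(\mathcal E)\ge\frac12$ for large $C_1$. It remains to use $\mathbf{Prob}(\mathcal E)=E_Q[\Pi_M^{-2};\mathcal E]$. □

## 2 The accelerated scheme

We consider the following method, with parameters $\theta\in(0,1]$ and $t_0\in[1,n]$.

> **Method (2.1)**
>
> Set $v_0=x_0$. For $k\ge0$:
>
> 1) Put $y_k=(1-\frac1{t_k})x_k+\frac1{t_k}v_k$.
>
> 2) Draw $i_k$ uniformly from $\{1,\dots,n\}$ and put $g_k=\nabla_{i_k}f(y_k)e_{i_k}$.
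>
> 3) Update $x_{k+1}=y_k-g_k$ and $v_{k+1}=v_k-\theta\frac{t_k}{n}g_k$.
>
> 4) Find $t_{k+1}>0$ from $t_{k+1}^2-t_{k+1}=t_k^2$.

For $\theta=1$ and $t_0=\frac{1+\sqrt2}2$, this is ACDM [10, (5.1)] with $\sigma=0$ and $t_k=n\gamma_k$. The choice $\theta=1$, $t_0=n$ gives the serial smooth case of APPROX [2].

For ACDM, Theorem 6 in [10] states that

$$Ef(x_k)-f^*\le\Big(\frac n{k+1}\Big)^2\Big[2R^2+\frac{f(x_0)-f^*}{n^2}\Big],\qquad R=\|x_0-x^*\|.$$

By Lemma 2 in [10], $f(x_0)-f^*\le\frac n2R^2$. Consequently,

$$\mathbf{Prob}\,(f(x_k)-f^*>\epsilon)\le\frac{3n^2R^2}{\epsilon k^2}. \tag{2.2}$$

Since $t_{k+1}-t_k=t_{k+1}/(t_{k+1}+t_k)\in[\frac12,1]$, we always have

$$1+\tfrac k2\le t_k\le n+k. \tag{2.3}$$

Put $A_k=t_k^2-t_k$, so that $A_{k+1}=t_k^2$. We call $p_k=A_k(v_k-x_k)$ the *momentum*.

**Lemma 2** *1. We have*

$$y_k=x_k+a_kp_k\quad(k\ge1),\qquad p_{k+1}=p_k-b_kg_k\quad(k\ge0), \tag{2.4}$$

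*where $a_k=\frac1{t_k^2(t_k-1)}$ and $b_k=t_k^2\left(\frac{\theta t_k}n-1\right)$.*

*2. There are deterministic coefficients $\gamma_{l,k}$ such that*

$$x_k=x_0-\sum_{l<k}\gamma_{l,k}\,g_l,\qquad y_k=x_0-\sum_{l<k}\gamma_{l,k+1}\,g_l, \tag{2.5}$$

$$0<\gamma_{l,k}\le1+\frac ln,\qquad\text{and}\qquad \gamma_{l,k}\ge\frac{\theta l}{4n}\ \text{ if } l\ge n,\ k\ge8l. \tag{2.6}$$

**Proof:**
The first relation in (2.4) is Step 1. The second follows from

$$v_{k+1}-x_{k+1}=\frac{A_k}{A_{k+1}}(v_k-x_k)-\Big(\frac{\theta t_k}n-1\Big)g_k.$$

Solving this recurrence, we get (2.5) with

$$\gamma_{l,k}=\frac{A_{l+1}}{A_k}+\Big(1-\frac{A_{l+1}}{A_k}\Big)\frac{\theta t_l}n.$$

The upper bound follows from (2.3). If $l\ge n$ and $k\ge8l$, then $t_{k-1}\ge4l\ge2t_l$. Hence $A_{l+1}/A_k\le\frac14$, and the lower bound follows from $t_l\ge l/2$. □

## 3 The hard function

Denote the first three coordinates of $x$ by $u,w,z$, and let $d(u)$ be the distance from $u$ to $[0,1]$. For $W>0$ define

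$$\psi(d,w)=\max_{\alpha,\beta}\left\{\alpha d-\beta w-\tfrac12(\alpha^2+\beta^2):\ \alpha\ge0,\ \beta\ge(\alpha-W)_+\right\}. \tag{3.1}$$

For $\eta\in(0,1]$ and $\mu,\nu>0$, our problem is

$$f(x)=\psi(d(u),w)+h_\eta(u_+)+\tfrac12h_\mu(w_+)+h_\nu(z)+\tfrac12\sum_{i>3}(x^{(i)})^2,\qquad x_0=e_1+e_3. \tag{3.2}$$

The coordinate $u$ gains momentum on the slope $\eta$ and then bounces between the walls at $0$ and $1$. If it penetrates a wall deeper than $W$, it can throw the coordinate $w$ far up the slope $\mu/2$. The coordinate $z$ keeps the residual large until $w$ has moved far enough.

**Lemma 3** *The function (3.2) is convex and differentiable, satisfies (1.2), and has the minimizer $x^*=0$ with $f^*=0$. Everywhere, $\nabla_2f\le\mu$ and $\nabla_3f\le\nu$. If $w=0$, then*

$$\nabla_2f(x)=-\tfrac12(d(u)-W)_+. \tag{3.3}$$

*If also $d(u)\le W$, then*

$$\nabla_1f(x)=\begin{cases}u,&u\le0,\\ \min\{u,\eta\},&0\le u\le1,\\ u-1+\eta,&u\ge1.\end{cases} \tag{3.4}$$

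**Proof:**
The maximizer $(\alpha,\beta)$ in (3.1) is the projection of $(d,-w)$ onto the feasible set. Hence $\psi$ is convex and nonnegative, and its gradient $(\alpha,-\beta)$ is 1-Lipschitz. Since $\alpha\ge0$, with $\alpha=0$ for $d=0$, the function $\psi(d(u),w)$ is convex and continuously differentiable.

For $w\ge0$ the projection has $\beta=\frac12(d-W-w)_+$. For $w=0$ and $0\le d\le W$ it equals $(d,0)$. This gives (3.3) and (3.4).

The derivative $\nabla_1f$ is 1-Lipschitz in $u$ on each of the intervals $u\le0$, $0\le u\le1$ and $u\ge1$, since only one of its two terms varies there. The derivative $\nabla_2f$ is 1-Lipschitz in $w$ for $w\le0$. For $w\ge0$ it is a sum of two $\frac12$-Lipschitz terms. This proves (1.2). The remaining statements follow from $\beta\ge0$ and $f\ge0=f(0)$. □

## 4 Lower bounds for a single run

In this section $\theta=1$, and $t_0\in[1,n]$ is arbitrary. Fix $\Lambda\ge3$, an integer $S$ divisible by 4, and an integer $K$ such that

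$$\min\{n,S\}\ge C_0\ln\Lambda,\qquad K\ge1000J,\qquad J\stackrel{\rm def}{=}nS. \tag{4.1}$$

We take the function (3.2) with

$$\eta=\frac1{S^2},\qquad W=\frac{C_2\Lambda}S,\qquad \mu=\frac{\Lambda n^2}{2C_3K^2},\qquad \nu=\frac1{4000\,C_3S^2}. \tag{4.2}$$

The proofs use large absolute constants $B,C_2,H,C_3,C_0$, chosen in this order. In Sections 4.1 and 4.2, the constants $c,C$ do not depend on them. From now on, $p_k$ denotes the *first coordinate* of the momentum.

### 4.1 Generating the coordinates

We generate the indices $i_k$ from the following mutually independent variables:

- $\chi_k\in\{0,1\}$, $k\ge0$, with $\mathbf{Prob}(\chi_k=1)=\frac1n$;
- $\kappa_k$, $k\ge0$, uniform on $\{2,\dots,n\}$;
- standard exponential $Z_0,Z_1,\dots$.

Put $\tau_m=\lceil Z_m/\ln\frac n{n-1}\rceil$. This variable is geometric with parameter $\frac1n$, and

$$(n-1)Z_m\le\tau_m\le nZ_m+1. \tag{4.3}$$

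An *excursion* starts at step $j$ if no excursion is in progress and $y_j^{(1)}\notin[0,1]$. Excursions are numbered $0,1,\dots$. Excursion $m$ lasts $\tau_m$ steps, and coordinate 1 is chosen only at its last step. Outside excursions, coordinate 1 is chosen when $\chi_k=1$. Whenever coordinate 1 is not chosen, $i_k=\kappa_k$. Since the geometric distribution has no memory, the $i_k$ are independent and uniform.

Let $\mathcal A$ be the event that

$$\Big|\sum_{l<k}\chi_l-\frac kn\Big|\le\frac S{100}\qquad\text{for all } k\le100J.$$

By Kolmogorov's inequality and (4.1), $\mathbf{Prob}(\mathcal A)\ge\frac12$.

By (2.3), for $J/2\le l\le l'\le100J$ we have

$$a_l\asymp\frac1{J^3},\qquad b_l\asymp\frac{J^3}n,\qquad nb_{l'}a_l=\frac{t_{l'}^2(t_{l'}-n)}{t_l^2(t_l-1)}=1+O\Big(\frac{n+l'-l}J\Big). \tag{4.4}$$

### 4.2 Growth of the momentum

**Lemma 4** *On $\mathcal A$, excursion 0 starts at a step $j\in(J/2,49J]$, and $|p_j|\asymp J^2$.*

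**Proof:**
Before excursion 0, the second coordinate stays at zero and $g_l^{(1)}=\chi_l\min\{y_l^{(1)},\eta\}$. For $k\le J/2$, relations (2.5) and (2.6) give

$$0\le1-y_k^{(1)}\le\eta\cdot0.51S\cdot S=0.51.$$

Thus $j>J/2$, and all updates of coordinate 1 up to step $J/2$ have size $\eta$.

At least $S/5$ of these updates occur in $[J/4,J/2)$, where $b_l\ge cJ^3/n$. For all $l\le100J$ we have $-n^2\le b_l\le CJ^3/n$. Hence, for $J/2\le k\le\min\{j,100J\}$,

$$cJ^2-\frac{101n^2}S\le-p_k\le CJ^2,\qquad\text{so that}\quad -p_k\asymp J^2. \tag{4.5}$$

Suppose that $y_k^{(1)}\ge\eta$ for all $k\le48J$. There are at least $1.9S$ updates in $[4J,6J)$, and each has $\gamma_{l,48J+1}\ge S$. Then $y^{(1)}_{48J}\le1-1.9$, a contradiction. So $y_k^{(1)}<\eta$ for some $k\in(J/2,48J]$.

By (2.4), (4.4) and (4.5), each further step before the excursion decreases $y^{(1)}$ by at least $c/J$. Therefore $j\le48J+\eta J/c+1\le49J$. □

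Let $\mathcal E$, $M$ and $\Pi_m$ be as in Lemma 1.

**Lemma 5** *On the event $\mathcal A\cap\mathcal E\cap\{B\le Z_0\le B+1\}$, excursion $M+1$ starts at a step $j_*\in(J/2,50J]$, which does not depend on $\{\kappa_k\}$. At this step,*

$$x^{(1)}_{j_*}\in[0,1],\qquad x^{(2)}_{j_*}=v^{(2)}_{j_*}=0,\qquad |p_{j_*}|\ge cB\Lambda J^2.$$

**Proof:**
All steps considered below belong to $[J/2,100J]$.

*One excursion.* Let excursion $m$ start at step $j$, with $x_j^{(1)}\in[0,1]$. Then $p_j$ points away from $[0,1]$, and it does not change until coordinate 1 is updated. At step $l$ of the excursion, the depth $d_l=d(y_l^{(1)})$ is

$$d_l=|p_j|\Big(\vartheta a_j+\sum_{i=j+1}^la_i\Big),\qquad \vartheta\in(0,1].$$

By (4.3) and (4.4),

$$c\,|p_j|\frac{l-j}{J^3}\le d_l\le C|p_j|\frac{n(1+Z_m)}{J^3}. \tag{4.6}$$

Call the excursion *regular* if $x_j^{(2)}=v_j^{(2)}=0$ and its depth never exceeds $W$. In this case the second coordinates remain zero, by (3.3). By (3.4), the last step $j'$ of a regular excursion gives $x_{j'+1}^{(1)}\in\{0,1-\eta\}$ and

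$$p_{j'+1}=(1-\zeta_m)p_j-b_{j'}r,\qquad r\in\{0,\eta\},\qquad \zeta_m=\frac{b_{j'}d_{j'}}{|p_j|}. \tag{4.7}$$

In view of (4.4), $\zeta_m=\frac{\tau_m-1+\vartheta}n\left(1+O(\frac{n+\tau_m}J)\right)$. Hence

$$|\zeta_m-Z_m|\le C\Big(\frac1n+\frac1S\Big)(1+Z_m)^2. \tag{4.8}$$

An update outside excursions keeps $x^{(1)}$ in $[0,1]$ and changes the momentum by at most $b_k\eta\le CJ^2/S$. We call these changes, and the last term in (4.7), *small changes*.

*Excursion 0.* By Lemma 4 and (4.6), its depth is at most $CB/S$. So it is regular if $C_2$ is large. Let $\pi$ be the absolute value of the momentum just after it. By (4.7) and (4.8), $\pi\asymp BJ^2$ if $B$ and $C_0$ are large.

*Induction.* Consider the steps after excursion 0, up to the start of excursion $M+1$ or step $100J$, whichever comes first. We claim that all excursions among them are regular, and that

$$\tfrac12\pi\Pi_m\le|p_k|\le2\pi\Pi_m, \tag{4.9}$$

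where $m$ is the last excursion completed before step $k$. Assume that this holds up to the current step.

Since $1+Z\le2+|1-Z|$, the bound (4.6) shows that the depth of excursion $m$, $1\le m\le M$, is at most

$$\frac{CB}S(2\Pi_{m-1}+\Pi_m)\overset{(1.6)}{\le}\frac{CB\Lambda}S\le W$$

for large $C_2$. This proves regularity.

Each change of the momentum multiplies it by $1+e$ outside excursions, and by $(1-Z_m)(1+e)$ at the end of excursion $m$, for some relative error $e$. There are at most $101S+M\le102S$ small changes. Since $\Pi_m\ge1/C_1$, each contributes at most $C/(BS)$ to $|e|$. By (4.8) and (1.6), the remaining contributions sum to at most $C(\frac1n+\frac1S)\ln\Lambda$. Thus

$$\sum|e|\le\frac CB+\frac C{C_0}\le\frac14.$$

The product of the factors $1+e$ therefore lies in $[\frac12,2]$, which proves (4.9) at the next step.

*Duration.* Between excursions $m$ and $m+1$, the momentum keeps its sign and $x^{(1)}$ stays in $[0,1]$. The gradient steps move $x^{(1)}$ by at most $101S\eta\le1$ in total. Hence $\sum a_k|p_k|\le2$ over these steps, and their number is at most $CJ/(B\Pi_m)$. By (1.6), the sum of these numbers over $m\le M$ is at most $J/4$ for large $B$.

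Excursions $0,\dots,M$ take at most $n(B+2+C_1\ln\Lambda)\le J/4$ steps. So excursion $M+1$ starts by step $50J$. The bound on $|p_{j_*}|$ follows from (4.9) and $\Pi_M>\Lambda$. Up to step $j_*$ the first coordinate is governed by (3.4), so its trajectory does not depend on $\{\kappa_k\}$. □

### 4.3 Complexity bounds

Let $\Delta_k$ be the smallest value of $f-f^*$ over all points

$$\sum_{l=0}^j\lambda_lx_l,\qquad j\le k,\qquad 0\le\lambda_0\le\dots\le\lambda_j,\qquad \sum_{l=0}^j\lambda_l=1. \tag{4.10}$$

In particular, $\Delta_k\le\min_{j\le k}f(x_j)-f^*$.

**Lemma 6** *There is an absolute constant $c_1\in(0,1)$ such that, under (4.1) and (4.2), with probability at least $c_1\Lambda^{-2}$ we have*

$$f(x_K)\ge c_1\frac{\Lambda^2n^2}{K^2},\qquad \Delta_K\ge c_1\min\Big\{\frac1{S^2},\frac{\Lambda^2n^2}{K^2}\Big\}.$$

**Proof:**
Add to the event of Lemma 5 the condition $Z_{M+1}\ge2H+4$, where $H$ is an integer. Since $M$ is a stopping time, Lemma 1 and independence show that the resulting event has probability at least $c\Lambda^{-2}$. Fix values of $\{\chi_k\}$ and $\{Z_m\}$ in this event. Then $j_*$ is fixed, and excursion $M+1$ lasts at least $(H+2)n$ steps.

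Let $l_*$ be the first step $l\ge j_*$ with $\kappa_l=2$. With probability at least $\frac12e^{-2H}$,

$$Hn\le l_*-j_*<(H+1)n. \tag{4.11}$$

By Markov's inequality, for large $C_3$ each of the bounds

$$\#\{l<1000J:\kappa_l=3\}\le C_3S,\qquad \#\{l<K:\kappa_l=2\}\le C_3K/n \tag{4.12}$$

fails with probability at most $\frac18e^{-2H}$. So (4.11) and (4.12) hold together with probability at least $\frac14e^{-2H}$. Assume that they hold.

We have $J/2\le l_*\le51J$. By (4.6) and Lemma 5,

$$d_{l_*}\ge cBH\Lambda/S\ge3W$$

for large $H$. The second coordinate is still zero at this step. Hence (3.3) gives $g_{l_*}^{(2)}\le-W$.

All other steps have $g_l^{(2)}\le\mu$, whatever happens to $u$ later. By (2.5), (2.6) and (4.12), their total negative contribution to $x_k^{(2)}$, $k\le K$, is at most $2C_3\mu K^2/n^2=\Lambda$. For $k\ge500J\ge8l_*$, step $l_*$ contributes at least $WS/8$, which is at least $8\Lambda$ if $C_2\ge64$. Thus

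$$x_k^{(2)}\ge-\Lambda\quad(k\le K),\qquad x_k^{(2)}\ge7\Lambda\quad(500J\le k\le K).$$

In the same way,

$$x_k^{(3)}\ge1-\nu\,C_3S\,(1+1000S)\ge\tfrac12\qquad(k\le1000J).$$

Consider a point (4.10) with $j\le K$. If $j<1000J$, its third coordinate is at least $\frac12$, so $f\ge\nu/4$ by (1.5). If $j\ge1000J$, the iterates with $l\ge500J$ carry at least half of the weight. Then its second coordinate is at least $\Lambda\ge\mu$, so $f\ge\mu\Lambda/4$. The latter case includes $x_K$. It remains to substitute (4.2). □

Replacing $f(x)$ by $r^2f(x/r)$ and $x_0$ by $rx_0$ preserves (1.2). It multiplies the iterates by $r$ and the residuals by $r^2$. We use this scaling in both theorems below.

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta\le c$ and*

$$\min\Big\{n,\frac R{\sqrt\epsilon}\Big\}\ge C\ln\frac1\delta.$$

*Then there exist a convex function satisfying (1.2) and a point $x_0$ with $\|x_0-x^*\|=R$, for which method (2.1) with $\theta=1$ satisfies*

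$$\mathbf{Prob}\,(\Delta_k>\epsilon)\ge\delta\qquad\text{for all}\quad k\le\frac{c\,nR}{\sqrt{\epsilon\delta}}.$$

**Proof:**
By scaling, assume that $R=\sqrt2$. Put $\Lambda=\sqrt{c_1/\delta}$, which is at least $1000$ for small $c$. Let $S$ be the largest multiple of 4 with $c_1/S^2>\epsilon$, and let $K=\lfloor\Lambda nS\rfloor$.

For large $C$ we have $S\asymp R/\sqrt\epsilon$, and (4.1) holds. Since $\Lambda^2n^2/K^2\ge1/S^2$, Lemma 6 gives $\Delta_K>\epsilon$ with probability at least $\delta$. Finally, $K\asymp nR/\sqrt{\epsilon\delta}$, and $\Delta_k$ does not increase with $k$. □

The function in Theorem 1 has a long level set in the direction $w$. For the last iterate this can be avoided.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $R>0$, $0<\delta\le c$ and $\min\{n,k/n\}\ge C\ln\frac1\delta$. Then there exist a convex function satisfying (1.2) and a point $x_0$ such that $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$, and method (2.1) with $\theta=1$ satisfies*

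$$\mathbf{Prob}\Big(f(x_k)-f^*\ge\frac{c\,n^2R^2}{\delta k^2}\Big)\ge\delta.$$

**Proof:**
Take $\Lambda=\sqrt{c_1/\delta}$ and $K=k$. Let $S$ be the largest multiple of 4 with $1000nS\le k$. Then (4.1) holds, and Lemma 6 gives $f(x_k)\ge c_1^2n^2/(\delta k^2)$ with probability at least $\delta$.

By scaling, it suffices to bound the radius of the level set by an absolute constant. Since $K\asymp nS$, we have $\min\{W,\mu,\nu\}\ge c\eta$. Taking $\beta=0$ or $\alpha=0$ in (3.1), we get

$$\psi(d,w)\ge\max\left\{h_W(d),\ \tfrac12(-w)_+^2\right\}.$$

By (1.5), it follows that $f(x)\ge\frac14\min\{s^2,c\eta|s|\}$ for each $s\in\{u,w,z\}$. Since $f(x_0)\le2\eta\le2$, these three coordinates are bounded by $C$ on the level set. The other coordinates have total norm at most 2. □

Let us discuss these results.

- In the range of Theorem 1, the bound (2.2) shows that the single-run complexity of ACDM is $\Theta(nR/\sqrt{\epsilon\delta})$. This remains true if function values are free and the best iterate is returned.
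- Let $R$ bound the initial level set, let $\epsilon/R^2$ be small, and take $\delta=(\epsilon/R^2)^2$ and $n\ge C\ln\frac1\delta$. By [12], RCDM needs $O(\frac{nR^2}\epsilon\ln\frac{R^2}\epsilon)$ iterations. By Theorem 2, the last iterate of ACDM can still fail with probability $\delta$ after $c\,n(R^2/\epsilon)^{3/2}$ iterations.
- The theorems concern scheme (2.1). They do not cover its regularized or restarted versions. Our constants are large, and we have not tried to optimize them.

## 5 Shorter steps

The fair game in Section 4 uses $\theta=1$ and a wall whose curvature equals the Lipschitz bound given to the method. It is natural to try a safety margin in both places. We model an overestimate of the Lipschitz constants by applying (2.1) to functions whose true constants are at most $L\le1$.

In this section, constants may depend on $n,\theta,t_0,L$ and $q$, but not on $k$ or $\Lambda$.

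**Theorem 3** *Let $n\ge3$, $\theta\in(0,1]$, $L\in(0,1]$ and*

$$q>\frac{8n}{\theta(n-1)}-2. \tag{5.1}$$

*There is $c>0$ such that, for every sufficiently large $k$, there exist a convex function with coordinate Lipschitz constants at most $L$ and a point $x_0$ with $\|x_0-x^*\|=1$ and $f(x_0)-f^*\le\frac12$, for which method (2.1) satisfies*

$$\mathbf{Prob}\,(f(x_k)-f^*\ge1)\ge c\,k^{-q}.$$

**Proof:**
*A growing moment.* First apply (2.1) to the function $\frac\lambda2u^2$, starting from $e_1$. We use the averaging technique for weakly perturbed oscillators (e.g. [6]). Put

$$\omega=\sqrt{\theta\lambda},\qquad \xi_j=(U_j,s_j)=\Big(\omega x_j^{(1)},\ \frac n{t_j}\big(v_j^{(1)}-x_j^{(1)}\big)\Big).$$

Let $\chi$ be the indicator of $i_j=1$. Then $y_j^{(1)}=U_j/\omega+s_j/n$, and

$$U_{j+1}=(1-\chi\lambda)\,\omega y_j^{(1)},\qquad s_{j+1}=\frac{t_j-1}{t_{j+1}}s_j-\chi\lambda\frac{\theta t_j-n}{t_{j+1}}y_j^{(1)}.$$

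As $j\to\infty$, this random linear map converges to the map $\xi\mapsto\xi'$ given by

$$U'=\Big(1-\frac{\chi\omega^2}\theta\Big)\Big(U+\frac{\omega s}n\Big),\qquad s'=s-\chi\omega\Big(U+\frac{\omega s}n\Big). \tag{5.2}$$

For $\xi=(U,s)=(\sin\varphi,\cos\varphi)$ and $\omega\to0$, we have

$$|\xi'|^2=1+2\omega Us\Big(\frac1n-\chi\Big)+\omega^2\Big[\frac{s^2}{n^2}+\chi\Big(1-\frac2\theta\Big)U^2-\frac{2\chi s^2}n\Big]+O(\omega^3).$$

Therefore $E|\xi'|^q=1+\frac{\omega^2}nG(\varphi)+O(\omega^3)$, where

$$G=\frac q2\Big[(q-2)\Big(1-\frac1n\Big)U^2s^2-\Big(\frac2\theta-1\Big)U^2-\frac{s^2}n\Big].$$

The mean value of $G$ over the circle is

$$\bar G=\frac q{16}\Big[(q+2)\Big(1-\frac1n\Big)-\frac8\theta\Big]\overset{(5.1)}{>}0.$$

Let $\Gamma$ be a periodic function with $\Gamma'=\bar G-G$, and put $V(\xi)=|\xi|^q(1+\omega\Gamma(\varphi))$. Since $E\xi'-\xi=\frac\omega n(s,-U)+O(\omega^2)$, we obtain on the unit circle

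$$EV(\xi')=V(\xi)+\frac{\omega^2}n(G+\Gamma')+O(\omega^3)=V(\xi)+\frac{\omega^2}n\bar G+O(\omega^3).$$

Fix a sufficiently small $\lambda\le L/3$, so that $V\asymp|\xi|^q$. By homogeneity and convergence to (5.2), there are $\rho>0$ and $j_0\ge n$ such that

$$E[V(\xi_{j+1})\mid\xi_j]\ge(1+\rho)V(\xi_j),\qquad |\xi_{j+1}|\le2|\xi_j|,\qquad j\ge j_0.$$

With probability $(1-\frac1n)^{j_0}$, coordinate 1 is not chosen before step $j_0$. Then $\xi_{j_0}=(\omega,0)$. Condition on this event. For $\Lambda\ge2$, let $T$ be the first step with $|\xi_T|\ge\Lambda$. Optional stopping of the submartingale $(1+\rho)^{j_0-j}V(\xi_j)$ gives, for every $N$,

$$V(\xi_{j_0})\le C\Lambda^q\left[\mathbf{Prob}(T\le j_0+N)+(1+\rho)^{-N}\right].$$

Choosing $N$ proportional to $\ln\Lambda$, we get

$$\mathbf{Prob}\,(T\le C\ln\Lambda)\ge c\Lambda^{-q}. \tag{5.3}$$

*Transfer to a slow coordinate.* Put $W=2\Lambda(1+1/\omega)$ and $\mu=\theta W/(16k^2)$, and take

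$$f(x)=\frac\lambda2\Big[u^2+(u-W-w)_+^2+(-u-W-w)_+^2+\sum_{i>2}(x^{(i)})^2\Big]+\lambda h_\mu(w),\qquad x_0=e_1.$$

Its coordinate Lipschitz constants are at most $3\lambda\le L$. Also $x^*=0$, $f^*=0$, $f(x_0)=\lambda/2$ and $\nabla_2f\le\lambda\mu$. For $j\le T$ we have $|y_j^{(1)}|\le W$. So up to step $T$ the first coordinate follows the process above, and the second one stays at zero.

In (5.2), the two values of $s'$ for $\chi=0$ and $\chi=1$ are linearly independent forms in $\xi$. Hence, for large $j_0$, one of the choices $i_T\in\{1,3\}$ gives $|s_{T+1}|\ge c'\Lambda$, where $c'>0$ does not depend on $j_0$.

Prescribe this choice, then coordinate 3 for the next $H=\lceil6nW/(c'\Lambda)\rceil$ steps, and coordinate 2 at step $l=T+H+1$. This pattern has probability $n^{-H-2}$. Since $H$ depends on neither $j_0$ nor $\Lambda$, we can take $j_0$ so large that $s_j$ keeps its sign and $|s_j|\ge c'\Lambda/2$ for $T<j\le l$. Then

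$$|y_l^{(1)}|\ge\frac{Hc'\Lambda}{2n}-W\ge2W,\qquad\text{and so}\quad g_l^{(2)}\le-\lambda W.$$

If $k\ge8l$, relations (2.5) and (2.6) give

$$x_k^{(2)}\ge\frac{\lambda\theta W}4-2\lambda\mu k^2=\frac{\lambda\theta W}8.$$

By (1.5), $f(x_k)\ge c\Lambda^2/k^2$. Take $\Lambda=Ck$, with $C$ so large that this bound is at least one. On the event (5.3) we have $l=O(\ln k)$, so $k\ge8l$ for large $k$. The total probability is at least $ck^{-q}$. □

The exponent in (5.1) does not depend on $L$. For $\theta=1$, any $q>6+\frac8{n-1}$ is admissible, however much the Lipschitz constants are overestimated. Unlike the exponent in Theorem 1, it is not claimed to be the best possible.
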